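\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\la{\lambda}
\def\calL{\mathcal L}
\def\one{\mathbf 1}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[Automatic well-posedness of positive systems]{Automatic admissibility and well-posedness of positive systems: inverse resolvent estimates beyond $L^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47D06, 47A55, 47B65, 93C28, 93D25}
\keywords{Positive semigroup, resolvent positive operator, admissible control operator, inverse estimate, input-to-state stability}

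\begin{document}

\begin{abstract}
We ask when positivity alone makes a linear system well posed. An operator $G$ is said to dominate the generator $A$ of a positive semigroup if $R(\la,G)\ge R(\la,A)$ for large $\la$. On $L^p$, $1<p<\infty$, we prove that every operator dominating the generator of a positive group is itself a generator, and that the Laplacian on $\R^d$ has the same property if and only if $d\le2$. These facts come from three characterizations. For a positive semigroup on such a space, automatic generation holds after adjoining an arbitrary positive group if and only if the semigroup and its adjoint have an automatic admissibility property. For a positive analytic semigroup on any Banach lattice, all densely defined operators dominating $A\oplus A$ are generators if and only if a two-sided inverse resolvent estimate holds. For a positive analytic semigroup on $L^q$ and $1\le p,q<\infty$, a resolvent condition is necessary and sufficient for all positive control operators to be $L^p$-admissible. For the semigroups in the first characterization, we deduce a small-gain criterion for input-to-state stability under positive boundary feedback, with an arbitrary Banach lattice as boundary space.
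\end{abstract}
\maketitle

\section{Introduction}\label{Sec:1}
Let $A$ generate a positive C$_0$-semigroup $\T=(T(t))_{t\ge0}$ on a Banach lattice $X$, and consider
\begin{align}\label{sys}
\dot z(t)=Az(t)+Bu(t),\quad t>0,\qquad z(0)=x.
\end{align}
Here $U$ is a Banach lattice and $B\in\calL(U,X_{-1})$, where $X_{-1}=X_{-1,A}$ is the extrapolation space of $A$. We use the following standard notion \cite{Weiss}.

\begin{definition}
Let $1\le p<\infty$. The operator $B$ is \emph{$L^p$-admissible} if, for some $\tau>0$,
\[
\Phi_\tau u:=\int_0^\tau T_{-1}(\tau-s)Bu(s)\,ds\in X\qquad\text{for all }u\in L^p(\R_+;U).
\]
\end{definition}

System \eqref{sys} is exponentially $L^p$-input-to-state stable ($eL^p$-ISS) if its mild solutions are continuous in $X$ and satisfy $\|z(t)\|\le Ce^{-\omega t}\|x\|+C\|u\|_{L^p}$ with $C,\omega>0$. This holds exactly when $B$ is $L^p$-admissible and the growth bound $\omega_0(A)$ is negative \cite{JNPS}.

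Our starting point is the work of El Gantouh, Liu, Lu and Cao \cite{ELLC}, which is based on the \emph{inverse estimate}
\begin{align}\label{inverse}
\|R(\la_0,A)x\|\ge c\|x\|,\qquad x\in X_+.
\end{align}
A densely defined resolvent positive operator satisfying \eqref{inverse} is a generator \cite{BR,Arendt}. It is shown in \cite[Thm.~2.1]{ELLC} that \eqref{inverse} makes \emph{every} positive control operator $L^1$-admissible. Since \eqref{inverse} passes to operators with a larger resolvent, ISS under positive Desch--Schappacher perturbations then becomes a purely spectral question \cite[Prop.~3.3]{ELLC}. However, \eqref{inverse} is tied to $L^1$: if the resolvent is compact, it forces $X$ to be isomorphic to an $L^1$-space \cite[App.~B]{AGPF}.

We determine what takes the place of \eqref{inverse} on other spaces, and we do so for the following large class of perturbations.

\begin{definition}
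An operator $G$ on $X$ \emph{dominates} $A$, written $G\succeq A$, if $\la\in\rho(G)$ and $R(\la,G)\ge R(\la,A)$ for all large real $\la$. We say that $A$ has \emph{automatic generation} if every $G\succeq A$ generates a C$_0$-semigroup.
\end{definition}

Domination only involves the stationary equation $\la z-Gz=x$. It requires no factorization of ``$G-A$'' and no relation between the domains. Under the usual spectral radius condition, it covers positive perturbations $D(A)\to X$, positive perturbations $X\to X_{-1}$, and positive boundary feedback.

To measure how far $A$ is from \eqref{inverse}, fix $\la_0>\omega_0(A)$ and put, for $\la\ge\la_0$,
\begin{equation}\label{moduli}
\begin{aligned}
a(\la)&:=\sup\{\|R(\la,A)x\|:\ x\in X_+,\ \|R(\la_0,A)x\|\le1\},\\
a_*(\la)&:=\sup\{\|R(\la,A)^*y\|:\ y\in X^*_+,\ \|R(\la_0,A)^*y\|\le1\}.
\end{aligned}
\end{equation}
Both functions are bounded by $1$, and \eqref{inverse} is equivalent to $a(\la)=O(\la^{-1})$. Our main results are the following.
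\begin{itemize}
\item Let $X$ be an $L^p$-space, $1<p<\infty$. Then $A\oplus A_1$ has automatic generation for every generator $A_1$ of a positive group on an $L^p$-space if and only if $A$ and $A^*$ have automatic admissibility in the sense of Definition \ref{def:A} (Theorem \ref{thm:Lp}). In particular, \emph{every operator on $X$ that dominates the generator of a positive group is a generator}.
\item Let $X$ be any Banach lattice and let $\T$ be analytic. Then every densely defined $G\succeq A\oplus A$ is a generator if and only if
\[
a(\la)\,a_*(\la)=O(\la^{-1})
\]
(Theorem \ref{thm:an}).
\item Let $X$ be an $L^q$-space, let $\T$ be analytic, and let $1\le p,q<\infty$. Then every positive control operator is $L^p$-admissible if and only if $(2^{k/p}a(2^k))_k\in\ell^r$, where $1/r=\max\{1/q-1/p,0\}$ (Theorem \ref{thm:adm}).
\end{itemize}
As an application, the Laplacian on $L^p(\R^d)$, $1<p<\infty$, has automatic generation exactly when $d\le2$.

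The earlier generation theorems for positive perturbations that we know, apart from those based on \eqref{inverse}, restrict the space or the form of the perturbation. Desch's theorem treats perturbations $D(A)\to X$ on $AL$-spaces (see \cite{Voigt}), and \cite{BJVW} treats perturbations $X\to X_{-1}$ on $AM$-spaces. Arendt and Rhandi \cite{AR} treat perturbations $D(A)\to X$ of analytic semigroups. Barbieri and Engel \cite{BE} treat perturbations that factor through an $AL$-space, an $AM$-space or $\R^N$, under boundedness or admissibility assumptions on the factors. The boundary feedback theorem of \cite{EZZ} assumes an admissible observation operator and a condition that excludes reflexive state spaces.

Automatic admissibility in the limit cases ($L^\infty$ for control and $L^1$ for observation) is studied in \cite{AGPF}. For a single control operator and an analytic semigroup, resolvent criteria are available under square function or related estimates \cite{LM,HK}, and they fail in general \cite{JZ}. Theorem \ref{thm:adm} needs no such estimate and no contractivity.

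Outline of the paper: Section \ref{Sec:2} concerns admissibility. Section \ref{Sec:3} contains the generation theorems and the ISS criterion. Section \ref{Sec:4} treats the heat equation.

\medskip
\noindent{\bf Notation and terminology:} Banach lattices are real and nonzero, and are complexified for spectral purposes. An $L^p$-space is a space $L^p(\Omega)$ over a $\sigma$-finite measure, and $1/p+1/p'=1$. Direct sums of $L^p$-spaces carry the $\ell^p$-norm. The symbol $\calL_+$ denotes positive operators, and $r(\cdot)$ is the spectral radius. The cone of $X_{-1}$ is the closure of $X_+$. Thus $B$ is positive if and only if $R(\la,A_{-1})B\ge0$ for all large $\la$, and then this holds for all $\la>s(A)$ \cite{AGPF}.

An operator $G$ is resolvent positive if $R(\la,G)$ exists and is positive for large $\la$. Its spectral bound then satisfies $s(G)<\infty$, we have $R(\la,G)\ge0$ for $\la>s(G)$, and $s(G)\in\sigma(G)$ unless $s(G)=-\infty$ \cite[Prop.~3.11.2]{ABHN}. In particular $r(R(\mu,G))=(\mu-s(G))^{-1}$ for $\mu>s(G)$, so $G\succeq A$ implies $s(G)\ge s(A)$.

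If $F$ is a positive operator between $L^p$-spaces, $1<p<\infty$, and $x_i,x,y\ge0$, then
\begin{align}\label{MH}
\Big(\sum_i(Fx_i)^p\Big)^{1/p}\le F\Big(\sum_ix_i^p\Big)^{1/p},\qquad F(x^{1/p'}y^{1/p})\le(Fx)^{1/p'}(Fy)^{1/p}.
\end{align}
Indeed, the $\ell^p$-norm is a supremum, and the geometric mean an infimum, of countably many linear expressions.

\section{Admissibility of positive control operators}\label{Sec:2}
By the resolvent identity, changing $\la_0$, or replacing $A$ by $A-\omega$, changes $a(\la)$ and $a_*(\la)$ for large $\la$ only by factors bounded above and below. Admissibility is also unaffected by this shift. In this section we may therefore assume that $\omega_0(A)<0$ and $\la_0=0$. We write
\[
R_\la:=R(\la,A),\qquad R:=R_0,\qquad M:=\sup_{t\ge0}\|T(t)\|,
\]
and we norm $X_{-1}$ by $\|R(0,A_{-1})\cdot\|$. Positivity gives
\[
0\le\la R_\la R=R-R_\la\le R,\qquad 0\le T(s)R\le R\qquad(\la,s\ge0).
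\]
We also put $\Psi_Bu:=\int_0^\infty T_{-1}(s)Bu(s)\,ds$ and $I_k:=(2^{-k-1},2^{-k}]$.

\begin{lemma}\label{lem:red}
Let $1\le p<\infty$.
\begin{itemize}
\item[(i)] If $B$ is $L^p$-admissible, then $\Psi_B\in\calL(L^p(\R_+;U),X)$.
\item[(ii)] Suppose there is $C$ such that $\|\Psi_Bu\|\le C\|RB\|\|u\|_{L^p}$ for all $B\in\calL_+(U,X)$ and all positive step functions $u$ supported in $[0,1]$. Then every $B\in\calL_+(U,X_{-1})$ is $L^p$-admissible.
\item[(iii)] If every $B\in\calL_+(\R,X_{-1})$ is $L^p$-admissible, then $a(\la)=O(\la^{-1/p})$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The operator $\Phi_1$ is bounded into $X$ by the closed graph theorem. Split $\R_+$ into unit intervals and use $\omega_0(A)<0$.

(ii) Let $B\in\calL_+(U,X_{-1})$ and $B_\mu:=\mu R(\mu,A_{-1})B\in\calL_+(U,X)$. Then $0\le RB_\mu\le R(0,A_{-1})B$. For a step function $u$ we have $\Psi_Bu\in X$, and $\Psi_{B_\mu}u=\mu R_\mu\Psi_Bu\to\Psi_Bu$ as $\mu\to\infty$. Hence $\|\Psi_Bu\|\le C\|B\|\|u\|_{L^p}$ for positive step functions on $[0,1]$. Decomposition into positive and negative parts and density give admissibility.

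(iii) Otherwise there are $\la_n\ge1$ and $b_n\in X_+$ with $\|Rb_n\|\le1$ and $\|R_{\la_n}b_n\|\ge4^n\la_n^{-1/p}$. Let $B:=\sum_{n\ge1}2^{-n}b_n\in X_{-1}$ and $u_n(s):=\la_n^{1/p}e^{-\la_ns}$. Then $\|u_n\|_{L^p}\le1$ and $\|\Psi_Bu_n\|\ge2^n$, contradicting (i).
\end{proof}

The next lemma is the main tool of this section. It says that positive vectors belonging to different time scales add up as if they were disjoint. The conclusion resembles Wolff's inequality in potential theory \cite{HW}, but there is no kernel or maximal inequality to work with here.

\begin{lemma}\label{lem:disj}
Let $X$ be an $L^q$-space, $1\le q<\infty$. Let $0<\delta\le1/2$, and let numbers $\alpha_k\ge a(2^k)$, $k\ge0$, satisfy
\begin{align}\label{alpha}
2^{\delta-1}\le\alpha_{k+1}/\alpha_k\le2^{-\delta}.
\end{align}
Suppose that $h_0,\dots,h_n\in D(A)\cap X_+$ and $c_0,\dots,c_n\ge0$ satisfy
\begin{align}\label{atoms}
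\|h_k\|\le c_k,\qquad\|Ah_k\|\le2^kc_k,\qquad2^k\alpha_k\|Rh_k\|\le c_k.
\end{align}
Then $\|\sum_kh_k\|\le C\|c\|_{\ell^q}$, where $C$ depends only on $q$, $\delta$ and $M$.
\end{lemma}
\begin{proof}
Put $E_j:=2^jR_{2^j}$, so that $\|E_j\|\le M$. Let $H_k:=h_0+\dots+h_k$ and $H:=H_n$. For integers $m\ge0$ define
\[
u_{k,m}:=h_k\wedge2^{-m}H_k,\qquad U_m:=\Big(\sum_k\|u_{k,m}\|^q\Big)^{1/q}.
\]
Clearly $U_m\le\|c\|_{\ell^q}$. In Steps 1 and 2 we prove
\begin{align}\label{Um}
U_m\le C(m+1)2^{-m}\big(\|H\|+\|c\|_{\ell^q}\big).
\end{align}
Fix $m$, write $u_k=u_{k,m}$, and set $L:=\lceil2(m+1)/\delta\rceil$. Then $L>m$ and $2^{m-\delta L}\le2^{-m}$.

\emph{Step 1.} We claim that
\begin{align}\label{step1}
\|u_k\|\le\|E_{k+L}u_k\|+C2^{-m}\sum_{i\le k}2^{i-k}c_i.
\end{align}
Let $\la:=2^{k+m}$, $\mu:=2^{k+L}$ and $v:=(\la R_\la h_k)\wedge(2^{-m}\la R_\la H_k)$. Since
\[
\|h_i-\la R_\la h_i\|=\|R_\la Ah_i\|\le M2^{i-k-m}c_i,
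\]
we have
\begin{align}\label{uv}
\|u_k-v\|\le2M2^{-m}\sum_{i\le k}2^{i-k}c_i.
\end{align}
Every $w\in R_\la X_+$ satisfies $e^{-\la t}T(t)w\le w$, and this inequality passes to infima. Hence $b_t:=t^{-1}(v-e^{-\la t}T(t)v)\ge0$, and so $\|R_\mu b_t\|\le\alpha_{k+L}\|Rb_t\|$. As $t\downarrow0$,
\[
R_\mu b_t\to v-(\mu-\la)R_\mu v,\qquad Rb_t\to v+\la Rv.
\]
Moreover, $0\le v+\la Rv\le(I+\la R)\la R_\la h_k=\la Rh_k$. Therefore
\[
\|v\|\le\|E_{k+L}v\|+\alpha_{k+L}\la\|Rh_k\|\le\|E_{k+L}v\|+2^{m-\delta L}c_k.
\]
Together with \eqref{uv}, this gives \eqref{step1}.

\emph{Step 2.} Let $Z_k:=\sum_{i\ge k+2L}h_i$ and $\Omega_k:=\{Z_k\le2^{-m}H\}$. Outside $\Omega_k$ we have $u_k\le2^{-m}H\le Z_k$. For $j\le i$, \eqref{alpha} and \eqref{atoms} give
\[
\|E_jh_i\|\le2^j\alpha_j\|Rh_i\|\le2^{-\delta(i-j)}c_i.
\]
Consequently,
\begin{align}\label{step2}
\|E_{k+L}u_k\|\le M\|u_k\one_{\Omega_k}\|+2^{-m}\sum_{i\ge k+2L}2^{-\delta(i-k-2L)}c_i.
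\end{align}
Consider a point of $\Omega$, and let $k_0$ be the least $k$ for which it lies in $\Omega_k$. At this point, the terms $u_k$ with $k_0\le k<k_0+2L$ are each at most $2^{-m}H$. The later terms sum to at most $Z_{k_0}\le2^{-m}H$. Thus
\[
\Big(\sum_k\|u_k\one_{\Omega_k}\|^q\Big)^{1/q}\le\Big\|\sum_ku_k\one_{\Omega_k}\Big\|\le(2L+1)2^{-m}\|H\|.
\]
Taking $\ell^q$-norms in \eqref{step1} and \eqref{step2} and using Young's inequality proves \eqref{Um}.

\emph{Step 3.} By convexity, $H^q\le q\sum_kh_kH_k^{q-1}$. At a point where $h_k>0$, choose $m\ge0$ with $2^{-m-1}H_k<h_k\le2^{-m}H_k$. At that point $h_kH_k^{q-1}\le2^{(m+1)(q-1)}u_{k,m}^q$. Hence, for every $m_0$,
\[
\|H\|^q\le q\sum_{m\ge0}2^{(m+1)(q-1)}U_m^q\le C_{m_0}\|c\|_{\ell^q}^q+C\sum_{m>m_0}(m+1)^q2^{-m}\big(\|H\|^q+\|c\|_{\ell^q}^q\big).
\]
Choose $m_0$ so that the coefficient of $\|H\|^q$ on the right is at most $1/2$, and absorb that term.
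\end{proof}

\begin{theorem}\label{thm:adm}
Let $1\le p,q<\infty$ and $1/r=\max\{1/q-1/p,0\}$. Let $A$ generate a positive analytic semigroup on an $L^q$-space $X$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] For every Banach lattice $U$, every $B\in\calL_+(U,X_{-1})$ is $L^p$-admissible.
\item[(ii)] Every $B\in\calL_+(\ell^1,X_{-1})$ is $L^p$-admissible.
\item[(iii)] $(2^{k/p}a(2^k))_k\in\ell^r$.
\end{itemize}
If $p\le q$, then (iii) means $a(\la)=O(\la^{-1/p})$, and $\ell^1$ may be replaced by $\R$ in (ii).
\end{theorem}
\begin{proof}
The implication (i)$\implies$(ii) is trivial.

(ii)$\implies$(iii). Choose $b_k\in X_+$ with $\|Rb_k\|\le1$ and $\|R_{2^k}b_k\|\ge a(2^k)/2$. Define $B\in\calL_+(\ell^1,X_{-1})$ by $Be_k:=b_k$. For a finitely supported sequence $\gamma\ge0$ let
\[
u(s):=\sum_k\gamma_k2^{k/p}e^{-2^ks}e_k.
\]
For $j\in\mathbb Z$ and $2^{-j}\le s<2^{1-j}$ we have $2^{-j/p}\|u(s)\|\le\sum_k\gamma_k2^{(k-j)/p}e^{-2^{k-j}}$. Young's inequality gives $\|u\|_{L^p}\le C\|\gamma\|_{\ell^p}$. On the other hand, $\Psi_Bu=\sum_k\gamma_k2^{k/p}R_{2^k}b_k$, and $\|\cdot\|^q$ is superadditive on $X_+$. By Lemma \ref{lem:red}(i),
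\[
\big\|(\gamma_k2^{k/p}a(2^k))_k\big\|_{\ell^q}\le2\|\Psi_Bu\|\le C\|\gamma\|_{\ell^p}.
\]
The space of pointwise multipliers from $\ell^p$ to $\ell^q$ is $\ell^r$, so (iii) holds.

(iii)$\implies$(i). We verify the hypothesis of Lemma \ref{lem:red}(ii). If $p=1$, then (iii) is \eqref{inverse}. In that case $\|B\|_{\calL(U,X)}\le C\|RB\|$ for $B\in\calL_+(U,X)$, which suffices; this case is \cite[Thm.~2.1]{ELLC}.

Let $p>1$, and set
\[
\delta:=\tfrac12\min\{1/p,1/p'\},\qquad\varepsilon_k:=\sum_{j\ge0}2^{-\delta|k-j|}2^{j/p}a(2^j),\qquad\alpha_k:=2^{-k/p}\varepsilon_k.
\]
Then $\varepsilon\in\ell^r$ and $\alpha_k\ge a(2^k)$. Since $2^{-\delta}\le\varepsilon_{k+1}/\varepsilon_k\le2^\delta$, condition \eqref{alpha} holds.

Let $B\in\calL_+(U,X)$, let $u\ge0$ be a step function on $[0,1]$, and put $h_k:=\int_{I_k}T(s)Bu(s)\,ds$. Analyticity gives $\|A^jT(s)\|\le C2^{jk}$ for $s\in I_k$ and $j=0,1,2$. Writing $T(s)=(2^k-A)T(s)R_{2^k}$, we obtain
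\[
\|T(s)x\|+2^{-k}\|AT(s)x\|\le C2^k\alpha_k\|Rx\|,\qquad s\in I_k,\ x\in X_+.
\]
Also $\|RT(s)x\|\le\|Rx\|$ for $x\in X_+$. By H\"older's inequality on $I_k$, the estimates \eqref{atoms} hold with
\[
c_k=C\varepsilon_k\|RB\|\,\|u\|_{L^p(I_k;U)}.
\]
Apply Lemma \ref{lem:disj} and let $n\to\infty$. This gives
\[
\|\Psi_Bu\|\le C\|c\|_{\ell^q}\le C\|\varepsilon\|_{\ell^r}\|RB\|\|u\|_{L^p},
\]
as required.

The last assertion follows from the monotonicity of $a$ and Lemma \ref{lem:red}(iii).
\end{proof}

The proof applies the resolvent estimate to the auxiliary vectors $b_t$, which need not lie in the range of $B$. The next example shows that the estimate for $B$ alone would not suffice.

\begin{example}
We realize the conditional basis construction of \cite{JZ} with positive data. Identify $\ell^2$ with the Hardy space of the disc through Taylor coefficients. The vectors $h_j=\zeta^j(1-\zeta)^{-1/4}$, $j\ge0$, are positive and form a Schauder basis by Babenko's theorem \cite{Bab}. Its partial sum projections $P_j$ are positive, because all nonconstant Taylor coefficients of $(1-\zeta)^{1/4}$ are negative. Hence the analytic semigroup given by $T(t)h_j=e^{-2^jt}h_j$ (see \cite{Fackler}) satisfies
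\[
T(t)=\sum_{j\ge0}\big(e^{-2^jt}-e^{-2^{j+1}t}\big)P_j\ge0,\qquad t>0.
\]
The positive scalar control operator $B=\sum_j2^{j/2}h_j$ satisfies $\|R(\la,A_{-1})B\|=O(\la^{-1/2})$. For $u=\sum_{j<n}2^{j/2}\one_{I_j}$ we have $\|u\|_{L^2}^2=n/2$, whereas
\[
\|\Psi_Bu\|\ge\frac1{2e}\Big\|\sum_{j<n}h_j\Big\|\ge cn^{3/4}.
\]
So $B$ is not $L^2$-admissible.
\end{example}

We now drop analyticity, and use the same exponent for the state, the input and time.

\begin{definition}\label{def:A}
Let $X$ be an $L^p$-space, $1<p<\infty$. We say that $A$ has \emph{automatic admissibility} if, for every $L^p$-space $U$, every $B\in\calL_+(U,X_{-1})$ is $L^p$-admissible. For $A^*$ the definition is applied with the exponent $p'$.
\end{definition}

For a positive $f\in L^p(\R_+;X)$ we write $[f]:=(\int_0^\infty f(s)^p\,ds)^{1/p}\in X$, the integral being taken pointwise. By Fubini's theorem, $\|[f]\|=\|f\|_{L^p}$.

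\begin{lemma}\label{lem:A}
Let $X$ be an $L^p$-space, $1<p<\infty$. Then $A$ has automatic admissibility if and only if there is $\kappa$ such that
\begin{align}\label{kappa}
\Big\|\int_0^\infty T(s)f(s)\,ds\Big\|\le\kappa\,\|R[f]\|,\qquad0\le f\in L^p(\R_+;X).
\end{align}
\end{lemma}
\begin{proof}
Assume \eqref{kappa}. Let $U$ be an $L^p$-space, $B\in\calL_+(U,X)$, and let $u\ge0$ be a step function. By \eqref{MH} we have $[Bu]\le B[u]$. Thus $\|\Psi_Bu\|\le\kappa\|RB\|\|u\|_{L^p}$, and Lemma \ref{lem:red}(ii) applies.

If \eqref{kappa} fails, there are positive step functions $f_n$ such that, with $b_n:=[f_n]$,
\[
\|Rb_n\|=1,\qquad\Big\|\int_0^\infty T(s)f_n(s)\,ds\Big\|\ge4^n.
\]
Let $\nu_n$ be the measure on $\Omega$ with density $b_nR^*((Rb_n)^{p-1})$. Its mass is $\|Rb_n\|^p=1$. For bounded measurable $v$, \eqref{MH} gives
\[
\|R(b_nv)\|^p\le\big\langle R(b_n|v|^p),(Rb_n)^{p-1}\big\rangle=\int|v|^p\,d\nu_n.
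\]
So $v\mapsto b_nv$ extends to a positive contraction $B_n:L^p(\nu_n)\to X_{-1}$. On the $L^p$-space $U:=\bigoplus_nL^p(\nu_n)$ define $B(v_n)_n:=\sum_n2^{-n}B_nv_n$. The input $u_n:=f_n/b_n$ (with $0/0=0$), placed in the $n$th summand, has norm $1$ and satisfies $\|\Psi_Bu_n\|\ge2^n$. By Lemma \ref{lem:red}(i), $B$ is not $L^p$-admissible.
\end{proof}

The next result is an $L^p$ version of \cite[Cor.~2.2]{ELLC}; compare \cite[Thm.~5.2.2]{TW} for Hilbert spaces. Its proof uses the convolution argument behind the stability theorem for positive semigroups on $L^p$ \cite{MS,Weis}.

\begin{proposition}\label{prop:lower}
Let $X$ be an $L^p$-space, $1<p<\infty$. Suppose that there are $t_0,c>0$ with $\|T(t_0)x\|\ge c\|x\|$ for all $x\in X_+$. Then $A$ has automatic admissibility.
\end{proposition}
\begin{proof}
Let $0\le f\in L^p(\R_+;X)$ and $z:=\int_0^\infty T(s)f(s)\,ds$. If $\varphi\ge0$ lies in the unit ball of $L^{p'}(\R_+)$, then H\"older's inequality gives
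\[
\int_0^\infty\varphi(t)T(t)z\,dt=\int_0^\infty T(s)\int_0^s\varphi(t)f(s-t)\,dt\,ds\le R[f].
\]
Taking the supremum over a countable dense set of such $\varphi$ yields $[T(\cdot)z]\le R[f]$. Since $\|T(t)z\|\ge(c/M)\|z\|$ for $t\le t_0$, we get
\[
t_0^{1/p}(c/M)\|z\|\le\|T(\cdot)z\|_{L^p}\le\|R[f]\|.
\]
This is \eqref{kappa}.
\end{proof}

\begin{remark}
Analyticity cannot be omitted from Theorem \ref{thm:adm}. The translation group on $L^q(\R)$, $1<q<\infty$, has $a(\la)=O(\la^{-1/q})$ by Proposition \ref{prop:lower} and Lemma \ref{lem:red}(iii). However, the inclusion $L^1(\R)\to X_{-1}$ is not $L^q$-admissible: an input that moves with the flow produces any prescribed element of $L^1(\R)$.
\end{remark}

\section{Automatic generation and robustness of ISS}\label{Sec:3}
Domination and generation are unchanged if the same constant is subtracted from $A$ and $G$. In the generation proofs we therefore assume $\omega_0(A)<0$ and $s(G)<0$, and keep the notation of Section \ref{Sec:2}. The first lemma shows that, in discrete time, every dominating operator has the structure of a positive feedback loop.

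\begin{lemma}\label{lem:struct}
Let $X$ be a Banach lattice and $G\succeq A$, with $\omega_0(A)<0$ and $s(G)<0$. Put $\Theta:=R(0,G)-R$. For large $\mu$ set
\[
K:=\mu R_\mu,\quad N:=\mu R(\mu,G),\quad P:=N-K,\quad Q_0:=P,\quad Q_j:=PN^{j-1}P\quad(j\ge1).
\]
Then $Q_j\ge0$, the series $Q:=\sum_{j\ge0}Q_j$ converges absolutely, and
\begin{align}
K(N^n-K^n)K&=\sum_{i+j+l=n-1}K^{i+1}Q_jK^{l+1},\qquad n\ge1,\label{words}\\
0\le\mu RQR&\le\Theta.\label{gain}
\end{align}
Moreover, if $w\in\mathbb C$ and $\theta:=1-w/\mu$ satisfies $|\theta|\le1$, then
\begin{align}\label{neumann}
\mu R(w,G)=\sum_{n\ge1}\theta^{n-1}N^n,\qquad\mu R_w=\sum_{n\ge1}\theta^{n-1}K^n.
\end{align}
\end{lemma}
\begin{proof}
We have $P\ge0$ and $r(K)\le r(N)=\mu/(\mu-s(G))<1$. This gives the convergence of $Q$ and of the Neumann series \eqref{neumann}.

Expand $N^n=(K+P)^n$ into words. Group the words that contain $P$ according to the positions of their first and last $P$. This gives
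\[
N^n-K^n=\sum_{i+j+l=n-1}K^iQ_jK^l,
\]
and hence \eqref{words}. Summing over $n$ and using \eqref{neumann} with $w=0$, we obtain
\[
\mu\Theta=(I+\mu R)Q(I+\mu R)\ge\mu^2RQR.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:Lp}
Let $A$ generate a positive C$_0$-semigroup on an $L^p$-space $X$, $1<p<\infty$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $A$ and $A^*$ have automatic admissibility.
\item[(ii)] $A\oplus A_1$ has automatic generation whenever $A_1$ generates a positive C$_0$-group on an $L^p$-space.
\end{itemize}
If they hold, then every $G\succeq A$ generates a positive C$_0$-semigroup $(S(t))_{t\ge0}$, and $G$ again satisfies (i) and (ii). If in addition $\omega_0(A)<0$ and $s(G)<0$, then
\begin{align}\label{quant}
\sup_{t\ge0}\|S(t)-T(t)\|\le\kappa\kappa_*\,\|R(0,G)-R(0,A)\|,
\end{align}
where $\kappa$ and $\kappa_*$ are the constants in \eqref{kappa} for $A$ and $A^*$.
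\end{theorem}
\begin{proof}
\emph{Step 1: (i) implies automatic generation and \eqref{quant}.} Let $G\succeq A$, and use the notation of Lemma \ref{lem:struct}. With $\pi_i(s):=e^{-s}s^i/i!$ we have
\[
K^{i+1}=\int_0^\infty\mu\pi_i(\mu s)T(s)\,ds.
\]
For finitely many $b_i\in X_+$, let $f(s):=\mu\sum_i\pi_i(\mu s)b_i$. Since $\sum_i\pi_i\le1$ and $\int_0^\infty\pi_i=1$, Jensen's inequality gives $[f]^p\le\mu^{p-1}\sum_ib_i^p$. So \eqref{kappa} yields
\begin{align}\label{discrete}
\Big\|\sum_iK^{i+1}b_i\Big\|\le\kappa\mu^{1/p'}\Big\|R\Big(\sum_ib_i^p\Big)^{1/p}\Big\|.
\end{align}
The same holds for $K^*$ and $R^*$, with constant $\kappa_*$ and with $p$ and $p'$ interchanged.

Fix $x\in X_+$ and $n\ge1$, and put
\[
\xi:=\Big(\sum_{l<n}(K^{l+1}x)^p\Big)^{1/p},\qquad b_i:=\sum_{j+l=n-1-i}Q_jK^{l+1}x.
\]
Minkowski's inequality and \eqref{MH} give $(\sum_ib_i^p)^{1/p}\le\sum_jQ_j\xi=Q\xi$. By \eqref{words} and \eqref{discrete},
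\begin{align}\label{half}
\|K(N^n-K^n)Kx\|\le\kappa\mu^{1/p'}\|RQ\xi\|.
\end{align}
For $y\in X_+^*$ let $g:=Q^*R^*y$ and $g_l:=g\,(K^{l+1}x/\xi)^{p-1}$, with $0/0=0$. Then $(\sum_{l<n}g_l^{p'})^{1/p'}\le g$, and the adjoint version of \eqref{discrete} gives
\[
\langle RQ\xi,y\rangle=\Big\langle x,\sum_{l<n}(K^*)^{l+1}g_l\Big\rangle\le\kappa_*\mu^{1/p}\|x\|\,\|R^*Q^*R^*y\|.
\]
Hence $\|RQ\xi\|\le\kappa_*\mu^{1/p}\|RQR\|\|x\|$. The norm of a positive operator is determined on the cone, so \eqref{half} and \eqref{gain} imply
\begin{align}\label{powers}
\|K(N^n-K^n)K\|\le\kappa\kappa_*\,\mu\|RQR\|\le\kappa\kappa_*\|\Theta\|,\qquad n\ge1.
\end{align}

Let $0<\la<\mu$ and $m\ge1$. By \eqref{neumann}, $(\la R(\la,G))^m$ is an infinite convex combination of the powers $N^n$, and $(\la R_\la)^m$ is the same combination of the powers $K^n$. We apply \eqref{powers} and let $\mu\to\infty$, so that $K\to I$ strongly. This gives
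\[
\|(\la R(\la,G))^m-(\la R_\la)^m\|\le\kappa\kappa_*\|\Theta\|,\qquad\la>0,\ m\ge1.
\]
Thus $G$ satisfies the Hille--Yosida estimates. Since $X$ is reflexive, $G$ is densely defined \cite[Prop.~3.3.8]{ABHN}, and so it generates a positive C$_0$-semigroup. Euler's formula gives \eqref{quant}.

\emph{Step 2: (i)$\implies$(ii).} By Proposition \ref{prop:lower}, $A_1$ satisfies (i). Admissibility for a direct sum can be checked componentwise, so $A\oplus A_1$ satisfies (i) as well. Now apply Step 1.

\emph{Step 3: (ii)$\implies$(i).} We use the operator matrix description of admissibility from \cite{Engel}. Let $U$ be an $L^p$-space and $B\in\calL_+(U,X_{-1})$. Let $A_1=d/ds$ on $L^p(\R;U)$, and define
\begin{align*}
G(x,f)&:=(A_{-1}x+Bf(0),f'),\\
D(G)&:=\{(x,f)\in X\times W^{1,p}(\R;U):\ A_{-1}x+Bf(0)\in X\}.
\end{align*}
For $\la>0$, with $\hat f(\la):=\int_0^\infty e^{-\la s}f(s)\,ds$, we have
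\[
R(\la,G)(x,f)=\big(R_\la x+R(\la,A_{-1})B\hat f(\la),\ R(\la,A_1)f\big).
\]
So $G\succeq A\oplus A_1$, and $G$ generates a semigroup $S$ by (ii). The first component of $t\mapsto S(t)(0,f)$ and the continuous $X_{-1}$-valued function $t\mapsto\Phi_tf$ have the same Laplace transform. Hence $\Phi_tf\in X$, and $B$ is $L^p$-admissible.

For $A^*$ we carry out the same construction with the exponent $p'$. The resulting operator $G$ is densely defined, because its domain contains $D(A^*)\times\{0\}$ and projects onto $W^{1,p'}(\R;U)$. Its adjoint dominates $A\oplus A_1^*$, and is a generator by (ii). By reflexivity $G$ is a generator, and we conclude as before.

\emph{Step 4.} Assume (i) and (ii), and let $G\succeq A$. By Step 1, $G$ generates a positive semigroup. Every operator dominating $G\oplus A_1$ also dominates $A\oplus A_1$. So $G$ satisfies (ii), and hence (i).
\end{proof}

\begin{corollary}\label{cor:classes}
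Let $A$ generate a positive C$_0$-semigroup on an $L^p$-space, $1<p<\infty$.
\begin{itemize}
\item[(a)] Suppose that, for some $t_0>0$, the operators $T(t_0)$ and $T(t_0)^*$ are bounded below on the positive cones. (This holds if $\T$ extends to a group.) Then the conditions of Theorem \ref{thm:Lp} hold, and every $G\succeq A$ is a generator.
\item[(b)] If $\T$ is analytic, the conditions of Theorem \ref{thm:Lp} hold if and only if
\[
a(\la)=O(\la^{-1/p})\quad\text{and}\quad a_*(\la)=O(\la^{-1/p'}).
\]
\item[(c)] The conditions of Theorem \ref{thm:Lp} are preserved by finite direct sums.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) follows from Proposition \ref{prop:lower}. Part (b) follows from Theorem \ref{thm:adm} with $q=p$, applied to $A$ and to $A^*$. Part (c) is clear for condition (i).
\end{proof}

For analytic semigroups, the required decay can be shared between $a$ and $a_*$ in any way, and $X$ can be any Banach lattice. To prove necessity we use the following construction.

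\begin{lemma}\label{lem:bad}
Let $X$ be a Banach lattice and $\omega_0(A)<0$. Let $b_n\in X_+$ and $y_n\in X^*_+$ satisfy $\|Rb_n\|\le1$, $\|R^*y_n\|\le1$ and
\[
\sup_{m,n}\langle Rb_m,y_n\rangle<\infty,\qquad\sup_n\,\sup_{\la>0}\ \la\|R_\la b_n\|\|R_\la^*y_n\|=\infty.
\]
Then there is a densely defined $G\succeq A$ that is not a generator. It can be chosen so that $R(\la,G)-R(\la,A)$ has rank one.
\end{lemma}
\begin{proof}
After relabelling, there are $\la_n$ with $\la_n\|R_{\la_n}b_n\|\|R_{\la_n}^*y_n\|\ge8^n$ for $n\ge1$. In particular $\la_n\ge8^n$. For $\la\ge0$ put
\[
h_\la:=\sum_n2^{-n}R_\la b_n,\qquad g_\la:=\sum_n2^{-n}R_\la^*y_n,\qquad\gamma_\la:=\sum_{m,n}2^{-m-n}\langle R_\la b_m,y_n\rangle.
\]
Then $\|h_\la\|,\|g_\la\|\le1$ and $0\le\gamma_\la\le\gamma_0<\infty$. By positivity,
\begin{align}\label{blow}
\la_n\|h_{\la_n}\|\|g_{\la_n}\|\ge2^n.
\end{align}
Choose $\varepsilon>0$ with $\varepsilon\gamma_0<1$, and define
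\[
J_\la x:=R_\la x+\frac{\varepsilon}{1-\varepsilon\gamma_\la}\langle x,g_\la\rangle h_\la.
\]
This is the norm limit of the resolvents of $A+\varepsilon\langle\cdot,y\rangle b$, where $b$ and $y$ run through the partial sums of $\sum2^{-n}b_n$ and $\sum2^{-n}y_n$. Hence $(J_\la)_{\la\ge0}$ satisfies the resolvent identity.

If $h_0=Rx$ for some $x\in X$, then $h_\la=(I-\la R_\la)h_0=R_\la x$, which contradicts \eqref{blow}. So $h_0\notin RX$, and likewise $g_0\notin R^*X^*$. It follows that $J_0$ and $J_0^*$ are injective. Thus $J_\la=R(\la,G)$ for a densely defined operator $G$ \cite[Prop.~III.4.6]{EN}. Clearly $G\succeq A$. By \eqref{blow}, $\la_n\|R(\la_n,G)\|\ge\varepsilon2^n$, so $G$ is not a generator.
\end{proof}

\begin{theorem}\label{thm:an}
Let $A$ generate a positive analytic C$_0$-semigroup on a Banach lattice $X$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $a(\la)\,a_*(\la)=O(\la^{-1})$ as $\la\to\infty$.
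\item[(ii)] For every $n\ge1$, every densely defined operator on $X^n$ that dominates $A\oplus\dots\oplus A$ generates a positive analytic C$_0$-semigroup.
\item[(iii)] Every densely defined $G\succeq A\oplus A$ generates a C$_0$-semigroup.
\end{itemize}
The implication (iii)$\implies$(i) holds without analyticity.
\end{theorem}
\begin{proof}
(i)$\implies$(ii). Condition (i) passes to finite direct sums of copies of $A$, so we may take $n=1$. As in \cite{AR}, we compare complex resolvents with real ones.

Let $\operatorname{Re}w>0$ and $\la:=|w|$. For large $\mu$, the number $\theta=1-w/\mu$ satisfies $|\theta|\le1$. Then \eqref{words} and \eqref{neumann} give
\[
K\big(R(w,G)-R_w\big)K=\mu R_wQ(\theta)R_w,\qquad Q(\theta):=\sum_{j\ge0}\theta^jQ_j.
\]
By analyticity and $\omega_0(A)<0$, the number $M_1:=\sup_{\operatorname{Re}w>0}\|wR_w\|$ is finite. We have $R_w=FR_\la=R_\la F$, where $F:=I+(\la-w)R_w$ has norm at most $1+2M_1$. Moreover $|Q(\theta)x|\le Q|x|$. Applying the definition of $a$, and then that of $a_*$ to the adjoint, we get
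\[
\|R_\la Q(\theta)R_\la\|\le\|R_\la QR_\la\|\le a(\la)\|RQR_\la\|\le a(\la)a_*(\la)\|RQR\|.
\]
Now use \eqref{gain} and let $\mu\to\infty$. This gives
\[
\|R(w,G)-R_w\|\le(1+2M_1)^2\,a(|w|)\,a_*(|w|)\,\|\Theta\|.
\]
By (i) and $a,a_*\le1$, the function $wR(w,G)$ is bounded on the open right half-plane. Since $G$ is densely defined, it generates an analytic C$_0$-semigroup \cite[Sect.~3.7]{ABHN}. This semigroup is positive because $G$ is resolvent positive.

(ii)$\implies$(iii) is trivial.

(iii)$\implies$(i). If (i) fails, there are $b_n\in X_+$ and $y_n\in X_+^*$ with $\|Rb_n\|,\|R^*y_n\|\le1$ and $\sup_{n,\la}\la\|R_\la b_n\|\|R_\la^*y_n\|=\infty$. Apply Lemma \ref{lem:bad} to $A\oplus A$, with the vectors $(b_n,0)$ and the functionals $(0,y_n)$. All the pairings in that lemma vanish, so (iii) fails.
\end{proof}

\begin{remark}
Corollary \ref{cor:classes}(a) does not extend to general Banach lattices. Consider the translation group on $L^p(\R)\oplus L^q(\R)$ with $1<p<q<\infty$. Approximate point masses show that $a(\la)a_*(\la)\ge c\la^{-1/q-1/p'}$, and $1/q+1/p'<1$. Hence the generator of the sum of two copies of this group is dominated by an operator that is not a generator.
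\end{remark}

We turn to ISS, and no longer normalize $A$ and $G$. Consider the boundary control system
\begin{align}\label{bcs}
\begin{cases}
\dot z(t)=A_mz(t),&t>0,\\
\Gamma z(t)=\Lambda z(t)+Wu(t),&t>0,
\end{cases}
\end{align}
in Greiner's setting \cite{Greiner}. We make the following assumptions.
\begin{itemize}
\item $Z$ is a Banach space continuously embedded in $X$, and $A_m\in\calL(Z,X)$.
\item $V$ is an arbitrary Banach lattice, $\Gamma,\Lambda\in\calL(Z,V)$, the map $\Gamma$ is onto, and $A=A_m|_{\ker\Gamma}$.
\item The Dirichlet operators $D_\la:=(\Gamma|_{\ker(\la-A_m)})^{-1}$ are positive for $\la>s(A)$.
\item $\Lambda(Z\cap X_+)\subset V_+$ and $W\in\calL_+(U,V)$.
\end{itemize}

\begin{theorem}\label{thm:iss}
Let $X$ and $U$ be $L^p$-spaces, $1<p<\infty$, and let $A$ satisfy the equivalent conditions of Theorem \ref{thm:Lp}.
\begin{itemize}
\item[(a)] Let $G\succeq A$ and $B\in\calL_+(U,X_{-1,G})$. Then $B$ is $L^p$-admissible for $G$, and $\dot z=Gz+Bu$ is $eL^p$-ISS if and only if $s(G)<0$.
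\item[(b)] In the setting of \eqref{bcs}, suppose that $r(\Lambda D_{\la_1})<1$ for some $\la_1>s(A)$. Then $G:=A_m|_{\ker(\Gamma-\Lambda)}$ generates a positive C$_0$-semigroup, the control operator of \eqref{bcs} is $L^p$-admissible, and
\[
\eqref{bcs}\text{ is }eL^p\text{-ISS}\iff s(A)<0\ \text{ and }\ r(\Lambda D_0)<1.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Theorem \ref{thm:Lp}, $G$ generates a positive semigroup and has automatic admissibility. By Weis's theorem \cite{Weis}, $\omega_0(G)=s(G)$.

(b) For $\la\ge\la_1$ we have $0\le D_\la=D_{\la_1}-(\la-\la_1)R_\la D_{\la_1}\le D_{\la_1}$, so $r(\Lambda D_\la)<1$. Hence $\tilde D_\la:=D_\la(I-\Lambda D_\la)^{-1}\ge0$ is the Dirichlet operator of $\Gamma-\Lambda$, and
\[
R(\la,G)=R_\la+\tilde D_\la\Lambda R_\la\ge R_\la,\qquad\la\ge\la_1.
\]
The control operator $B=(\la-G_{-1})\tilde D_\la W$ of \eqref{bcs} is positive, since $R(\la,G_{-1})B=\tilde D_\la W$ for all $\la\ge\la_1$. By Theorem \ref{thm:Lp} and (a), it remains to characterize $s(G)<0$.

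If $s(A)<0$ and $r(\Lambda D_0)<1$, we can take $\la_1=0$. Then $[0,\infty)\subset\rho(G)$, and so $s(G)<0$.

Conversely, let $s(G)<0$. Then $s(A)\le s(G)<0$. For a large $\la$, the positive operator $\tilde D_0:=\tilde D_\la+\la R(0,G)\tilde D_\la$ maps $V$ into $\ker A_m$ and satisfies $(\Gamma-\Lambda)\tilde D_0=I$. Put
\[
F:=\Gamma\tilde D_0=I+\Lambda\tilde D_0\ge0.
\]
Then $\tilde D_0=D_0F$, so $F=I+\Lambda D_0F$. Iterating gives $\sum_{j\le n}(\Lambda D_0)^j\le F$ for all $n$. Therefore $r(\Lambda D_0)\le1$, and the resolvent of $\Lambda D_0$ is bounded by $\|F\|$ on $(1,\infty)$. Thus $1\in\rho(\Lambda D_0)$. The spectral radius of a positive operator belongs to its spectrum, so $r(\Lambda D_0)<1$.
\end{proof}

\begin{remark}
Part (b) makes no admissibility assumption on the feedback operator $\Lambda$, nor on the control operator of the boundary space $V$. The loop through $V$ enters the proof only through the stationary bound \eqref{gain}.
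\end{remark}

\section{Application}\label{Sec:4}
We now show that automatic generation for the heat equation depends on the dimension.

\begin{theorem}\label{thm:heat}
Let $1<q<\infty$. The Laplacian on $L^q(\R^d)$ has automatic generation if and only if $d\le2$.

If $d\le2$ and $G\succeq\Delta$, then the semigroup generated by $G$ is analytic. Moreover, every positive control operator for $G$, on any input lattice, is $L^q$-admissible.
\end{theorem}
\begin{proof}
We work with $A=\Delta-1$, and write $T(t)x=k_t*x$.

\emph{The case $d\le2$.} For $x\in L^q(\R^d)_+$ and $j\in\mathbb Z^d$, let $m_j$ be the integral of $x$ over the cube $j+[0,1)^d$. The kernel of $R$ has a positive lower bound on $[-1,1]^d$. Hence $Rx\ge cm_j$ on this cube, and $\|m\|_{\ell^q}\le C\|Rx\|_q$. Minkowski's inequality on each cube, followed by Young's inequality on $\mathbb Z^d$, gives
\[
\|T(t)x\|_q\le\|m\|_{\ell^q}\sum_{j\in\mathbb Z^d}\|k_t\|_{L^q(j+[-1,1]^d)}\le Ce^{-t}\big(1+t^{-d/(2q')}\big)\|Rx\|_q.
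\]
Taking Laplace transforms, we get
\begin{align}\label{heat-a}
a(\la)=O\big(\la^{-1+d/(2q')}\big)\qquad\text{whenever }d<2q'.
\end{align}
For $d\le2$ this gives $a(\la)=O(\la^{-1/q})$. By symmetry, $a_*(\la)=O(\la^{-1/q'})$.

By Corollary \ref{cor:classes}(b) and Theorem \ref{thm:Lp}, every $G\succeq A$ is a generator with automatic admissibility. Its semigroup is analytic by Theorem \ref{thm:an}. The last assertion of Theorem \ref{thm:adm}, with $p=q$, then extends admissibility to arbitrary input lattices.

\emph{The case $d\ge3$.} For $0<\varepsilon\le1/2$ let $\varphi_\varepsilon$ be the indicator function of the ball $\{|\eta|<\varepsilon\}$, normalized in $L^1$. Put $\la:=\varepsilon^{-2}$. On this ball, $T(t)\varphi_\varepsilon\ge c\varepsilon^{-d}$ for $\varepsilon^2\le t\le2\varepsilon^2$. Hence
\[
\|R_\la\varphi_\varepsilon\|_q\ge c\la^{-1+d/(2q')}.
\]
Also $\|T(t)\varphi_\varepsilon\|_q\le Ce^{-t}(t+\varepsilon^2)^{-d/(2q')}$, and integrating in $t$ bounds $\|R\varphi_\varepsilon\|_q$. Together these estimates give
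\begin{align}\label{heat-low}
\frac{\|R_\la\varphi_\varepsilon\|_q}{\|R\varphi_\varepsilon\|_q}\ge c\,\frac{\la^{-\sigma(q)}}{\log\la},\qquad\sigma(q):=\max\Big\{1-\frac d{2q'},\,0\Big\}.
\end{align}
The same holds with $q'$ in place of $q$. If $\sigma(q)$ and $\sigma(q')$ are both positive, their sum is $2-d/2<1$. If one of them vanishes, the sum is again less than $1$.

Let $\varepsilon_n\downarrow0$, fix $\eta_0\in\R^d$ with $|\eta_0|=2$, and set
\[
b_n:=\frac{\varphi_{\varepsilon_n}}{\|R\varphi_{\varepsilon_n}\|_q},\qquad y_n:=\frac{\varphi_{\varepsilon_n}(\cdot-\eta_0)}{\|R\varphi_{\varepsilon_n}\|_{q'}}.
\]
The denominators are bounded below, so these functions are bounded in $L^1$. The supports of $b_m$ and $y_n$ are at distance at least $1$, and the kernel of $R$ is bounded outside the unit ball. Hence $\sup_{m,n}\langle Rb_m,y_n\rangle<\infty$. By \eqref{heat-low} and $\sigma(q)+\sigma(q')<1$, the second supremum in Lemma \ref{lem:bad} is infinite. That lemma provides an operator $G\succeq A$ that is not a generator.
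\end{proof}

\begin{remark}
If $d<2q'$, the logarithm in \eqref{heat-low} is not needed, so \eqref{heat-a} is sharp. In this range, Theorem \ref{thm:adm} shows that all positive control operators for $\Delta$ on $L^q(\R^d)$ are $L^p$-admissible exactly when either $1/p'>d/(2q')$, or $1/p'=d/(2q')$ and $d\le2$.
\end{remark}

\begin{example}
Let $A$ be the Neumann Laplacian on $L^q(\Omega)$, where $1<q<\infty$ and $\Omega\subset\R^d$ is a bounded Lipschitz domain with $d\le2$. Conservation of mass gives
\[
\|x\|_1=\|R(1,A)x\|_1\le C\|R(1,A)x\|_q,\qquad x\ge0.
\]
The standard bound $\|T(t)\|_{L^1\to L^q}\le C(1+t^{-d/(2q')})$ then gives \eqref{heat-a} and its adjoint version. By Corollary \ref{cor:classes}, Theorems \ref{thm:Lp} and \ref{thm:iss} apply, with $p=q$, to any finite direct sum of such heat equations and of transport equations that generate positive groups on $L^q$-spaces. Every coupling of these components that increases the resolvent is therefore well posed.
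\end{example}

\section{Conclusion}
We have characterized when positivity alone yields admissibility and well-posedness. For positive analytic semigroups, the criteria involve only the functions $a$ and $a_*$: on $L^q$-spaces for admissibility, and on all Banach lattices for generation. For arbitrary positive semigroups on $L^p$, $1<p<\infty$, automatic generation after adjoining positive groups is equivalent to automatic admissibility of $A$ and $A^*$. For this class, ISS of positive boundary control systems with $L^p$ input spaces reduces to a small-gain condition.

Two limitations remain. First, without analyticity we do not know whether the necessary condition $a(\la)=O(\la^{-1/p})$ implies automatic admissibility on $L^p$. Second, the necessity parts of Theorems \ref{thm:Lp} and \ref{thm:an} use a second component, namely a group or another copy of $A$. For a single copy we have only the obstruction of Lemma \ref{lem:bad}, which is enough to settle the case of the Laplacian.

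\begin{thebibliography}{99}
\bibitem{Arendt} W. Arendt, Resolvent positive operators, Proc. London Math. Soc. (3) 54 (1987), 321--349.
\bibitem{ABHN} W. Arendt, C.J.K. Batty, M. Hieber, F. Neubrander, \emph{Vector-valued Laplace Transforms and Cauchy Problems}, 2nd ed., Birkh\"auser, 2011.
\bibitem{AR} W. Arendt, A. Rhandi, Perturbation of positive semigroups, Arch. Math. 56 (1991), 107--119.
\bibitem{AGPF} S. Arora, J. Gl\"uck, L. Paunonen, F.L. Schwenninger, Limit-case admissibility for positive infinite-dimensional systems, arXiv:2404.01275.
\bibitem{Bab} K.I. Babenko, On conjugate functions, Dokl. Akad. Nauk SSSR 62 (1948), 157--160.
\bibitem{BE} A. Barbieri, K.-J. Engel, On structured perturbations of positive semigroups, arXiv:2405.18947; see also J. Evol. Equ. 25 (2025), article 25.
\bibitem{BJVW} A. B\'atkai, B. Jacob, J. Voigt, J. Wintermayr, Perturbations of positive semigroups on AM-spaces, Semigroup Forum 96 (2018), 333--347.
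\bibitem{BR} C.J.K. Batty, D.W. Robinson, Positive one-parameter semigroups on ordered Banach spaces, Acta Appl. Math. 2 (1984), 221--296.
\bibitem{ELLC} Y. El Gantouh, Y. Liu, J. Lu, J. Cao, Admissibility of control operators for positive semigroups and robustness of input-to-state stability, arXiv:2503.04097.
\bibitem{EZZ} Y. El Gantouh, J. Zheng, G. Zhu, Well-posedness of boundary control systems and application to ISS for coupled heat equations with boundary disturbances and delays, arXiv:2603.12029.
\bibitem{Engel} K.-J. Engel, On the characterization of admissible control- and observation operators, Systems Control Lett. 34 (1998), 225--227.
\bibitem{EN} K.-J. Engel, R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.
\bibitem{Fackler} S. Fackler, Regularity properties of sectorial operators: counterexamples and open problems, arXiv:1407.1142.
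\bibitem{Greiner} G. Greiner, Perturbing the boundary conditions of a generator, Houston J. Math. 13 (1987), 213--229.
\bibitem{HK} B.H. Haak, P.C. Kunstmann, Weighted admissibility and wellposedness of linear systems in Banach spaces, SIAM J. Control Optim. 45 (2007), 2094--2118.
\bibitem{HW} L.I. Hedberg, T.H. Wolff, Thin sets in nonlinear potential theory, Ann. Inst. Fourier 33 (1983), 161--187.
\bibitem{JNPS} B. Jacob, R. Nabiullin, J.R. Partington, F.L. Schwenninger, Infinite-dimensional input-to-state stability and Orlicz spaces, SIAM J. Control Optim. 56 (2018), 868--889.
\bibitem{JZ} B. Jacob, H. Zwart, Counterexamples concerning observation operators for $C_0$-semigroups, SIAM J. Control Optim. 43 (2004), 137--153.
\bibitem{LM} C. Le Merdy, The Weiss conjecture for bounded analytic semigroups, J. London Math. Soc. (2) 67 (2003), 715--738.
\bibitem{MS} S. Montgomery-Smith, Stability and dichotomy of positive semigroups on $L_p$, Proc. Amer. Math. Soc. 124 (1996), 2433--2437.
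\bibitem{TW} M. Tucsnak, G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.
\bibitem{Voigt} J. Voigt, On resolvent positive operators and positive $C_0$-semigroups on AL-spaces, Semigroup Forum 38 (1989), 263--266.
\bibitem{Weis} L. Weis, A short proof for the stability theorem for positive semigroups on $L_p(\mu)$, Proc. Amer. Math. Soc. 126 (1998), 3253--3256.
\bibitem{Weiss} G. Weiss, Admissibility of unbounded control operators, SIAM J. Control Optim. 27 (1989), 527--545.
\end{thebibliography}
\end{document}
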